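# Sharp Convergence Rates for Sparse Non-Negative Least Squares using Multiplicative Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multiplicative update rules of Fedorov et al. for sparse non-negative least squares (S-NNLS). Their main theorem gives conditions under which the iterates approach the set of stationary points. We determine the worst-case rate of convergence. For the reweighted $\ell_1$ rule, in the parameter range of that theorem with its endpoint excluded, we prove the following for **every** dictionary and observation and almost every positive initialization. The iterates converge to a sparse stationary point at rate $O(1/t)$, and the objective converges at rate $O(1/t^3)$. No rank, genericity or non-degeneracy assumption is made. Both exponents are optimal. The null set of initializations cannot be removed, because on it the exponent can be arbitrarily close to zero, even with three measurements. We also show that the reweighted $\ell_1$ rule converges linearly for all but finitely many regularization parameters, and we give rates for the reweighted $\ell_2$ rule.

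## 1. Introduction

Many estimation tasks require explaining a measurement $x\in\mathbb R_+^d$ as an additive combination of the columns of a dictionary $W\in\mathbb R_+^{d\times n}$. This leads to the non-negative least squares problem
$$\min_{h\ge0}\ \tfrac12\|x-Wh\|^2 .$$
When $n>d$ the solution need not be unique, and one looks for a solution with few non-zero entries. Fedorov et al. [1] do so by placing a rectified scale mixture prior on $h$. For the priors of power function form that they analyze, the maximum a-posteriori estimate minimizes
$$L(h)=\tfrac12\|x-Wh\|^2+\sum_{i=1}^n\rho(h_i),\qquad \rho(s)=\lambda\log(\tau+s^z),\qquad h\ge0. \tag{1}$$
They minimize (1) by a multiplicative update rule (MUR) in the style of Lee and Seung [2], with $S$ inner updates per reweighting. The choices $z=1$ and $z=2$ give the reweighted $\ell_1$ and $\ell_2$ rules.

Their main result [1, Theorem 4] states that the iterates converge to the set of stationary points of $L$. It assumes $S=1$, and either $z=1$ with $\tau\le\lambda/\max_i(W^Tx)_i$ or $z=2$ with $\tau\to0$. It also assumes that $W$ has full rank, which the proof uses in the form $W^TW\succ0$. The theorem gives no rate. It does not guarantee a sparse output either, since [1] proves sparsity only for local minima.

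Other convergence results for MURs concern modified rules [3] or convex penalties [4], and local stability is analyzed in [5]. For non-convex penalties, rates are usually expressed through a Łojasiewicz exponent that is left undetermined [6, 7]. This exponent is known for some piecewise quadratic penalties [8], and its behavior under squaring of the variables is studied in [9].

The closest result we know is that of Hu, Li, Meng and Yang [10]. They use the sign of the fourth derivative of the $\ell_p$ penalty to show that local minima of $\ell_p$-regularized least squares are non-degenerate and finite in number. They deduce linear convergence of descent methods *provided that the limit is a local minimum*. For (1), this proviso can fail on an open set of initializations (Section 4.1).

Our key observation is that the same sign also controls the degenerate limits. It yields an Euler-type inequality for $L$. We convert this inequality into a rate by adapting the characteristic exponent argument of Kurdyka, Mostowski and Parusiński [11] to discrete descent sequences. Strict saddle points are excluded by the stable set method of [12], which was applied to a modified multiplicative algorithm in [13].

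### 1.1 Contributions of the Paper

- Rates $O(1/t)$ for the iterates and $O(1/t^3)$ for the objective are proved for all data and almost all initializations (Theorem 4, the main result). Section 4 shows that they are optimal.
- The assumptions of [1, Theorem 4] on $W$, $\tau$ and $S$ are shown to be unnecessary for convergence, and the limit is shown to be sparse for almost every initialization (Theorems 1 and 2).
- Outside a finite set of values of $\lambda$, the reweighted $\ell_1$ rule is shown to converge linearly. For small $\tau$, an $O(1/t)$ rate is proved for the reweighted $\ell_2$ rule (Theorem 5).

### 1.2 Notation

Products, quotients and powers of vectors are taken element-wise, and $\|\cdot\|$ is the Euclidean norm. The columns of $W$ are $w_i$, and
$$A=W^TW,\qquad b=W^Tx,\qquad \beta=\max_i b_i .$$
For an index set $I$, we write $h_I$ for a subvector, $W_I$ for a column submatrix and $A_I$ for a principal submatrix. "Almost every" refers to Lebesgue measure. Positive constants $c,c'$ and the constants in $O(\cdot)$ may depend on the problem and on the initialization.

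## 2. Framework Specification and Inference Procedure

Throughout, $\lambda,\tau>0$, the exponent $z\in(0,2]$ is rational, and $S\ge1$. The constant factors appearing in [1] are absorbed into $\lambda$. The matrix problem of [1] separates over the columns of the data, so we treat one column.

If $b_i=0$, then $L$ is increasing in $h_i$ and the MUR sets $h_i$ to zero at once. We delete such columns in advance and assume $b>0$. In particular $A_{ii}>0$.

For $v,h>0$, define
$$p(v,h)=\frac{\lambda z\,v^{z-1}}{\tau+h^z},\qquad a(v,h)=Av+p(v,h),\qquad \Phi(v,h)=v\odot\frac{b}{a(v,h)} .$$

**Algorithm 1 (S-NNLS, from [1]).** Choose $h^0>0$ and iterate $h^{t+1}=T(h^t)$, where
$$v^0=h,\qquad v^{s+1}=\Phi(v^s,h)\quad(0\le s<S),\qquad T(h)=v^S .$$

The pseudocode in [1] also freezes an entry if an update happens to leave it exactly unchanged. Like the convergence proof in [1], we analyze the iteration without this shortcut.

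The gradient and Hessian of $L$ are
$$g(h)=Ah-b+\rho'(h),\qquad K(h)=A+\operatorname{diag}(\rho''(h)).$$
Here $\rho'(0)$ equals $+\infty$, $\lambda/\tau$ or $0$ according as $z<1$, $z=1$ or $z>1$. The full matrix $K$ is used only when $z\in\{1,2\}$.

A point $h^*\ge0$ with support $I$ is *stationary* if $g_i(h^*)=0$ for $i\in I$ and $g_j(h^*)\ge0$ for $j\notin I$. It is *strictly complementary* if the latter inequalities are strict. We abbreviate $K(h^*)$ to $K$. For $z\in\{1,2\}$, every local minimum satisfies the second-order necessary condition
$$e^TKe\ge0\quad\text{whenever } g(h^*)^Te=0 \text{ and } e_j\ge0 \text{ for all } j\notin I. \tag{2}$$

## 3. Analysis

We first show that the iterates have a limit, then describe that limit, and finally bound the rate.

### 3.1 Convergence of Algorithm 1

**Theorem 1.** *The function $L$ has finitely many stationary points. For every $h^0>0$, the values $L(h^t)$ are non-increasing and $h^t$ converges to a stationary point $h^*$.*

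*Proof.* See Appendix A. ∎

From now on $h^*$ denotes this limit and $I$ its support.

### 3.2 Sparsity of the Limit

**Theorem 2.** *For almost every $h^0>0$ we have $K_I\succeq0$. Whenever $K_I\succeq0$, the columns $w_i$ with $i\in I$ and $(h_i^*)^z>(z-1)\tau$ are linearly independent. In that case:*

1. *if $z\le1$, then $\|h^*\|_0\le\operatorname{rank}W\le d$;*
2. *if $z=2$, then all but at most $d$ entries of $h^*$ are at most $\tau\beta/\lambda$.*

*Proof.* See Appendix B. ∎

### 3.3 Rate of Convergence

The matrix $K_I$ may be singular, with a kernel of large dimension, so linearization does not give a rate. Instead we combine $K_I\succeq0$ with $\rho''''<0$ to obtain
$$(h-h^*)_I^T\,g_I(h)\le3\,\big(L(h)-L(h^*)\big)$$
for $h$ near $h^*$ with support $I$. This inequality prevents the iterates from approaching $h^*$ through a region in which $L$ is flatter than a cubic.

**Theorem 3.** *Let $z\le1$, or let $z=2$ and $\tau\le\lambda^2/(2\beta^2)$. Let $h^0>0$ be arbitrary.*

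1. *If $h^*$ is strictly complementary and $K_I\succeq0$, then $\|h^t-h^*\|=O(t^{-1})$ and $L(h^t)-L(h^*)=O(t^{-3})$.*
2. *If $z\in\{1,2\}$ and (2) holds, in particular if $h^*$ is a local minimum, then $\|h^t-h^*\|=O(t^{-1/4})$ and $L(h^t)-L(h^*)=O(t^{-3/2})$.*

*Proof.* See Appendix C. ∎

We can now state the main result, which has no hypothesis on the limit.

**Theorem 4.** *Let $z=1$ and $\tau<\lambda/\beta$, or let $z<1$ and $\tau$ be arbitrary. For every $W$, $x$ and $S$, and for almost every $h^0>0$, Algorithm 1 converges to a stationary point $h^*$ with*
$$\|h^*\|_0\le\operatorname{rank}W,\qquad \|h^t-h^*\|=O(1/t),\qquad L(h^t)-L(h^*)=O(1/t^3).$$

*Proof.* For $j\notin I$ we have $g_j(h^*)\ge\rho'(0)-\beta>0$, so $h^*$ is strictly complementary. Apply Theorems 1 and 2 and part 1 of Theorem 3. ∎

### 3.4 Dependence on the Regularization Parameter

For fixed data, more can be said after excluding finitely many values of $\lambda$. Part 2 below treats the regime "$z=2$, $\tau\to0$" of [1].

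**Theorem 5.** *Fix any $W$ and $x$.*

1. *Let $z=1$ and fix any $\tau>0$. For all but finitely many $\lambda$, the error $\|h^t-h^*\|$ decays geometrically for every $h^0>0$, and $h^*$ is a strict local minimum for almost every $h^0$.*
2. *Let $z=2$. For all but finitely many $\lambda$ there is $\tau_0>0$ such that the following holds for $\tau<\tau_0$. For almost every $h^0>0$, the limit is a strict local minimum, $\|h^t-h^*\|=O(1/t)$ and $L(h^t)-L(h^*)=O(1/t^2)$.*

*Proof.* See Appendix D. ∎

## 4. Examples Showing Sharpness

### 4.1 Scalar Problems

Take $d=n=S=1$ and $W=1$, so that $T(h)=h-hg(h)/(x+g(h))$. In each row of the table, $T$ is increasing, $T(h^*)=h^*$, and $T(h)<h$ for $h>h^*$. Hence every $h^0>h^*$ gives $e_t=h^t-h^*\downarrow0$.

| $(z,x,\lambda,\tau)$ | $g(h)$ | $h^*$ | $e_t-e_{t+1}\sim$ | $e_t\sim$ | $L(h^t)-L(h^*)$ |
|---|---|---|---|---|---|
| $(1,3,4,1)$ | $\frac{(h-1)^2}{1+h}$ | $1$ | $e_t^2/6$ | $6/t$ | $\Theta(t^{-3})$ |
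| $(1,1,1,1)$ | $\frac{h^2}{1+h}$ | $0$ | $e_t^3$ | $(2t)^{-1/2}$ | $\Theta(t^{-3/2})$ |
| $(2,9,12,3)$ | $\frac{(h-3)^3}{3+h^2}$ | $3$ | $e_t^3/36$ | $(18/t)^{1/2}$ | $\Theta(t^{-2})$ |

The first row has $\tau<\lambda/\beta$ and attains both rates of Theorem 4 on an open set of initializations. Its limit is not a local minimum.

The second row has $\tau=\lambda/\beta$. It shows that the strict inequality in Theorem 4 is needed, and that the objective rate in part 2 of Theorem 3 is optimal.

The third row shows that part 1 of Theorem 3 needs a restriction on $\tau$ when $z=2$.

### 4.2 Exceptional Initializations

No positive exponent is valid for all data and all initializations.

**Theorem 6.** *Let $z=S=1$ and $d=3$. For every odd $N\ge3$ there are $n$, $W$, $x$, $\lambda$, $\tau<\lambda/\beta$ and $h^0>0$ such that $\|h^t-h^*\|=\Theta(t^{-1/(N-2)})$.*

*Proof.* See Appendix E. ∎

## 5. Conclusion

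We strengthened the convergence theorem of [1] to a sharp rate, with exponents that do not depend on the dictionary or on the dimensions. Random initialization is what makes such a rate possible, and it also makes the limit sparse.

Some cases remain open. For $z=1$, the only case without an almost-everywhere rate is that in which $\tau\ge\lambda/\beta$, $\lambda$ is one of finitely many exceptional values, and the limit satisfies neither hypothesis of Theorem 3. For $z>1$ we have no rates beyond Theorems 3 and 5. We do not claim that the exponent $1/4$ in Theorem 3 is optimal, and we have not treated block priors.

## Appendix A. Proof of Theorem 1

**Descent.** This step extends the auxiliary function argument of [1, 2]. Let
$$Q(v,h)=\tfrac12\|x-Wv\|^2+\lambda\sum_i\frac{v_i^z}{\tau+h_i^z}.$$
Then $\nabla_vQ=a-b$. Concavity of the logarithm gives $L(v)-L(h)\le Q(v,h)-Q(h,h)$. For $v>0$,
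$$\operatorname{diag}(Av/v)-A\succeq0, \tag{A.1}$$
because its quadratic form at $e$ is $\frac12\sum_{i,k}A_{ik}v_iv_k(e_i/v_i-e_k/v_k)^2$. Since $s^z$ is a concave function of $s^2$,
$$s^z\le v_i^z+zv_i^{z-1}(s-v_i)+\tfrac z2v_i^{z-2}(s-v_i)^2 .$$
Together these give
$$Q(v',h)\le Q(v,h)+(a-b)^T(v'-v)+\tfrac12\sum_i\frac{a_i}{v_i}(v_i'-v_i)^2 .$$
The right side is minimized at $v'=\Phi(v,h)$. Writing $a^s=a(v^s,h)$ and summing over the inner steps, we obtain
$$L(h)-L(T(h))\ge\frac12\sum_{s<S}\sum_i\frac{a_i^s}{v_i^s}\,(v_i^{s+1}-v_i^s)^2\ge\frac12\sum_i\frac{h_i\,g_i(h)^2}{a_i^0}. \tag{A.2}$$

Since $a_i^s\ge A_{ii}v_i^s$, every update lies in $(0,b_i/A_{ii}]$. Since $L$ is bounded below, (A.2) shows that all inner increments tend to zero as $t\to\infty$. It also shows that every limit point $\bar h$ satisfies
$$g_i(\bar h)=0\quad\text{for all } i \text{ in the support of } \bar h. \tag{A.3}$$

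**Finiteness.** We use the following case of Chevalley's theorem [14]. If a subset of $\mathbb C^m$ is defined by a finite Boolean combination of polynomial equations, then its image under a polynomial map to $\mathbb C$ is finite or has finite complement.

Fix a non-empty support $I$. Write $z=k/q$ with positive integers $k,q$, and substitute $h_i=\sigma_i^q$. Then (A.3) becomes
$$w_i^Tr=\psi(\sigma_i)\quad(i\in I),\qquad r=x-\sum_{i\in I}w_i\sigma_i^q,\qquad \psi(\sigma)=\frac{\lambda z\,\sigma^{k-q}}{\tau+\sigma^k}.$$
Let $\mathcal V$ be the set of complex solutions with $\sigma_i(\tau+\sigma_i^k)\ne0$ for all $i$. We claim that $r$ is bounded on $\mathcal V$.

Choose $R$ such that $|\psi(\sigma)|\le1$ for $|\sigma|\ge R$. Given a solution, let $I'=\{i:|\sigma_i|\ge R\}$, and let $\Pi$ be the real orthogonal projector onto the span of $\{w_i\}_{i\in I'}$. With $^+$ denoting the pseudoinverse,
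$$\Pi r=(W_{I'}^T)^+\psi(\sigma_{I'}),\qquad (\mathrm{Id}-\Pi)r=(\mathrm{Id}-\Pi)\Big(x-\sum_{i\in I\setminus I'}w_i\sigma_i^q\Big).$$
Both vectors are bounded, and there are finitely many sets $I'$. This proves the claim.

By Chevalley's theorem, each coordinate of $r$ takes finitely many values on $\mathcal V$. Since $\psi$ is a non-constant rational function, $\mathcal V$ is finite. Thus (A.3) has finitely many solutions, and these include all stationary points.

**Convergence.** A bounded sequence with vanishing increments and finitely many limit points converges. So $h^t\to h^*$, and the inner iterates have the same limit. Consequently
$$a_i^s\to b_i+g_i(h^*)\quad\text{for all } i \text{ and } s. \tag{A.4}$$
Suppose $h_j^*=0$ and $g_j(h^*)<0$. Then eventually every update increases the positive $j$th entry, which contradicts $h_j^t\to0$. Together with (A.3), this shows that $h^*$ is stationary. ∎

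## Appendix B. Proof of Theorem 2

**The limiting Jacobian.** Let $h^*$ be any stationary point, with support $I$, and let $h\to h^*$ through positive vectors. By induction on $s$, we have $a_i^s\to b_i+g_i(h^*)\in[b_i,\infty]$ and $v^s\to h^*$, and the ratios $v_i^s/h_i$ stay bounded. Differentiation gives
$$\frac{\partial\Phi_i}{\partial v_k}=\delta_{ik}\frac{b_i}{a_i}\Big(1-(z-1)\frac{p_i}{a_i}\Big)-\frac{v_ib_i}{a_i^2}A_{ik},\qquad \frac{\partial\Phi_i}{\partial h_k}=\delta_{ik}\,\frac{b_i}{a_i}\,\frac{p_i}{a_i}\,\frac{v_i}{h_i}\,\frac{zh_i^z}{\tau+h_i^z}. \tag{B.1}$$
Since $0\le p_i/a_i\le1$, these derivatives converge along the inner iterates. Hence the Jacobian $T'(h)$ converges to a matrix $J$. Each row $j\notin I$ of $J$ vanishes off the diagonal. If $z\ge1$, its diagonal entry is $\big(b_j/(b_j+g_j(h^*))\big)^S>0$.

On the indices in $I$, put
$$D=\operatorname{diag}\Big(\frac{h_i^*}{b_i}\Big),\qquad B=A_I+(z-1)\operatorname{diag}\Big(\frac{\rho'(h_i^*)}{h_i^*}\Big),\qquad \Gamma=\operatorname{diag}\Big(\frac{\rho'(h_i^*)^2}{\lambda}\Big).$$
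Then $K_I=B-\Gamma$. By (B.1), the block $J_I$ is obtained from $\mathrm{Id}$ by applying $Y\mapsto(\mathrm{Id}-DB)Y+D\Gamma$ a total of $S$ times. Therefore
$$J_I=\mathrm{Id}-MK_I,\qquad M=D^{1/2}\Big(\sum_{s<S}Z^s\Big)D^{1/2},\qquad Z=\mathrm{Id}-D^{1/2}BD^{1/2}.$$
We have $b_i=(Ah^*)_i+\rho'(h_i^*)$ on $I$. So (A.1) and $z\le2$ give $D^{-1}\succeq B$. Thus $Z\succeq0$, $M\succ0$, and
$$M^{-1}J_I=D^{-1/2}\Big(\sum_{s<S}Z^s\Big)^{-1}Z^S\,D^{-1/2}+\Gamma\succ0. \tag{B.2}$$

**Preimages of null sets.** If $z\ge1$, the matrix $J$ is invertible by (B.2). If $z<1$, take the stationary point $h^*=0$. By (B.1), the Jacobian of $T$ in the coordinates $\log h$ tends to $(2-z)^S\mathrm{Id}$ as $h\to0$.

In both cases the analytic function $\det T'$ is not identically zero on the open orthant. So $T$ is a local diffeomorphism outside a null set, and preimages of null sets under $T$ are null.

**Unstable points.** Suppose $K_I$ has a negative eigenvalue. Since $MK_I$ is similar to $M^{1/2}K_IM^{1/2}$, the matrix $J$ has an eigenvalue greater than $1$.

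Split $\mathbb R^n=U\oplus V$ according to the eigenvalues of $J$ of modulus $>1$ and $\le1$. There are norms and numbers $1<\mu_0<\mu_1$ such that $J$ expands by at least $\mu_1$ on $U$ and by at most $\mu_0$ on $V$. Use the maximum of these norms on $\mathbb R^n$, and fix $0<\epsilon<(\mu_1-\mu_0)/2$. Let $\mathcal N$ be the intersection of a small ball around $h^*$ with the open orthant. On this convex set, $T-J$ is $\epsilon$-Lipschitz.

Consider two orbits that stay in $\mathcal N$, and let $\delta$ be their difference. If $\|\delta_U\|>\|\delta_V\|$, this inequality persists, and $\|\delta_U\|$ grows by a factor of at least $\mu_1-\epsilon>1$ at each step. That is impossible in a bounded set. So the points whose orbits stay in $\mathcal N$ lie on a Lipschitz graph over a subset of $V$, which is a null set.

Every orbit converging to $h^*$ eventually enters this null set. Taking preimages, and then a union over the finitely many stationary points, shows that $K_I\succeq0$ for almost every $h^0$.

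**Sparsity.** We have
$$\rho''(s)=\lambda zs^{z-2}\,\frac{(z-1)\tau-s^z}{(\tau+s^z)^2}.$$
Suppose $e\ne0$ is supported on the indices named in the theorem and $We=0$. Then $e_I^TK_Ie_I=\sum_{i\in I}\rho''(h_i^*)e_i^2<0$, which is a contradiction. This proves the independence claim and item 1.

For $z=2$, it follows that at most $d$ entries exceed $\sqrt\tau$. Every other non-zero entry satisfies $\lambda h_i^*/\tau\le\rho'(h_i^*)\le\beta$, which gives item 2. ∎

## Appendix C. Proof of Theorem 3

### C.1 A lemma on descent sequences

Let $F$ be real analytic near $0$, with $F(0)=0$. We use three classical facts.

- *Łojasiewicz inequality* [15]. For some $\theta\in(0,1)$, we have $\|\nabla F\|\ge c|F|^\theta$ near $0$.
- *Bochnak–Łojasiewicz inequality* [16]. We have $\|\xi\|\,\|\nabla F(\xi)\|\ge c|F(\xi)|$ near $0$.
- *Curve selection* [15]. A point in the closure of a semianalytic set is the value at $s=0$ of an analytic arc that lies in the set for small $s>0$.

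The comparison of $F$ with powers of $\|\xi\|$ below is adapted from the analysis of gradient flows in [11]. The bound (C.3) is standard [6].

**Lemma 1.** *Let $\xi^t\to0$ satisfy, for some $c_0>0$ and all large $t$,*
$$F(\xi^t)-F(\xi^{t+1})\ge c_0\big(\|\nabla F(\xi^t)\|^2+\|\xi^{t+1}-\xi^t\|^2\big). \tag{C.1}$$
*Let $\ell\ge3$ be an integer. Suppose that $\xi^T\nabla F\le(\ell+o(1))F$ along every sequence of points $\xi\to0$ on which*
$$F>0,\qquad \|\xi\|\,\|\nabla F\|=O(F),\qquad F=o(\|\xi\|^\ell). \tag{C.2}$$
*Then $F(\xi^t)=O(t^{-\ell/(\ell-2)})$ and $\|\xi^t\|=O(t^{-1/(\ell-2)})$.*

*Proof.* Write $F_t=F(\xi^t)$, $R_t=\|\xi^t\|$ and $\Delta_t=\|\xi^{t+1}-\xi^t\|$, and consider only large $t$. Then $F_t$ decreases to $0$. If some $F_t$ vanishes, the sequence is constant from then on. So assume $F_t>0$, which implies $R_t>0$.

By (C.1), $F_t-F_{t+1}\ge2c_0\|\nabla F(\xi^t)\|\Delta_t$. Concavity and the Łojasiewicz inequality then give $F_t^{1-\theta}-F_{t+1}^{1-\theta}\ge c\Delta_t$. Summing,
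$$R_t=O(F_t^{1-\theta}). \tag{C.3}$$

Fix $\nu>\max\{\ell,1/(1-\theta)\}$. We claim that for some $\epsilon>0$,
$$\|\xi\|<\epsilon\ \text{ and }\ 0<F(\xi)<\epsilon\|\xi\|^\ell\quad\Longrightarrow\quad 2c_0\|\xi\|\,\|\nabla F(\xi)\|>\nu F(\xi). \tag{C.4}$$
Otherwise the origin lies in the closure of the semianalytic set
$$\{(\xi,\epsilon):\ F>0,\ \ F^2<\epsilon^2\|\xi\|^{2\ell},\ \ 4c_0^2\|\xi\|^2\|\nabla F\|^2\le\nu^2F^2\}.$$
Curve selection gives an analytic arc $\xi(s)$ along which (C.2) holds as $s\downarrow0$. Let $k$ and $k'$ be the orders of vanishing of $\xi(s)$ and $F(\xi(s))$. Then $k'>\ell k$. Since $s\xi'(s)=k\xi(s)+o(\|\xi(s)\|)$,
$$(k'+o(1))F=s\,\frac{d}{ds}F(\xi(s))=k\,\xi^T\nabla F+o(F)\le(k\ell+o(1))F .$$
This contradiction proves (C.4).

Now suppose that $F_t<\epsilon R_t^\ell$ at a time after which the sequence stays in the ball of radius $\epsilon$. Put $\delta=\Delta_t/R_t$. By (C.4), $0<F_{t+1}/F_t\le1-\nu\delta$. Hence $\delta<1$, and
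$$\frac{F_{t+1}}{F_t}\le(1-\delta)^\nu\le\min\Big\{1,\frac{R_{t+1}}{R_t}\Big\}^{\nu}.$$
So neither $F_t/R_t^\ell$ nor $F_t/R_t^\nu$ increases at this step. By induction the same holds at all later steps, so $F_t=O(R_t^\nu)$. Then (C.3) gives $R_t=O(R_t^{\nu(1-\theta)})$, which is impossible because $\nu(1-\theta)>1$.

Therefore $F_t\ge\epsilon R_t^\ell$ for all large $t$. The Bochnak–Łojasiewicz inequality gives $\|\nabla F(\xi^t)\|\ge cF_t^{1-1/\ell}$, and so $F_t-F_{t+1}\ge c'F_t^{2-2/\ell}$. By convexity, $F_t^{-(1-2/\ell)}$ increases by at least a fixed positive amount at each step. Both rates follow. ∎

### C.2 Two ways to apply the lemma

**Reduction 1: $h^*$ is strictly complementary.** By (A.4), the entries of $h^t$ outside $I$ decay geometrically. Choose $\omega\in(0,1)$ such that these entries and their $z$th powers are $o(\omega^{2t})$.

For $e\in\mathbb R^I$, extended by zero, let $f(e)=L(h^*+e)-L(h^*)$. This function is analytic near $0$. With $e^t=(h^t-h^*)_I$,
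$$L(h^t)-L(h^*)=f(e^t)+o(\omega^{2t}),\qquad g_I(h^t)=\nabla f(e^t)+o(\omega^{2t}).$$
Set $F(e,\eta)=f(e)+\eta^2$ and $\xi^t=(e^t,\omega^t)$. By (A.2),
$$F(\xi^t)-F(\xi^{t+1})\ge c\big(\|g_I(h^t)\|^2+\|e^{t+1}-e^t\|^2\big)+(1-\omega^2-o(1))\,\omega^{2t},$$
which implies (C.1). Moreover, $L(h^t)-L(h^*)\le F(\xi^t)$ for large $t$, and $\|h^t-h^*\|=O(\|\xi^t\|)$.

**Reduction 2: $z\in\{1,2\}$.** Put $u^*=\sqrt{h^*}$, $u=u^*+\xi$ and $h=u^2$. Let
$$F(\xi)=L(h)-L(h^*),\qquad \xi^t=\sqrt{h^t}-u^* .$$
Then $F$ is analytic, and $\partial_iF=2u_ig_i(h)$. The limits in (A.4) are finite and positive, and $(\sqrt{v'}-\sqrt v)^2\le(v'-v)^2/v$ for $v,v'>0$. So (A.2) implies (C.1). Again $\|h^t-h^*\|=O(\|\xi^t\|)$.

### C.3 The fourth derivative

Let $z\le1$ and $s>0$. Write $\rho=\Lambda\circ m$ with $m(s)=s^z$ and $\Lambda(y)=\lambda\log(\tau+y)$. Then
$$\rho''''=\Lambda''''m'^4+6\Lambda'''m'^2m''+\Lambda''(3m''^2+4m'm''')+\Lambda'm''''.$$
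The first term is negative and the others are non-positive, so $\rho''''<0$. For $z=1$ this also holds at $s=0$.

For $z=2$, direct calculation gives
$$\rho''''(s)=-\frac{12\lambda}{(\tau+s^2)^2}\Big(1-\frac{2\tau\rho'(s)^2}{\lambda^2}\Big).$$
Stationarity gives $0\le\rho'(h_i^*)<\beta$ for all $i$. So $\rho''''(h_i^*)<0$ when $\tau\le\lambda^2/(2\beta^2)$.

For $\varphi\in C^4[0,1]$, Taylor's formula applied to $\varphi$ and $\varphi'$ gives an identity in which the third derivative cancels:
$$3\big(\varphi(1)-\varphi(0)\big)-\varphi'(1)=2\varphi'(0)+\tfrac12\varphi''(0)-\tfrac12\int_0^1s(1-s)^2\varphi''''(s)\,ds. \tag{C.5}$$
We apply it to $\varphi(s)=L(h^*+se)$ with $e$ small and $h^*+e\ge0$, taking $e$ supported on $I$ if $z<1$. The least squares term has zero fourth derivative, so $\varphi''''\le-c\|e\|^4$ on $[0,1]$.

### C.4 Completion of the proof

*Part 1.* Use Reduction 1. For $e$ supported on $I$, we have $\varphi'(0)=0$ and $\varphi''(0)=e^TK_Ie\ge0$. By (C.5), $e^T\nabla f(e)\le3f(e)$. Hence $\xi^T\nabla F\le3F$ near $0$, and Lemma 1 applies with $\ell=3$.

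*Part 2.* Use Reduction 2, and let $e=h-h^*$. Split $e=e'+e''$, where $e''$ is the part of $e$ on $\{j:g_j(h^*)>0\}$. Then $g(h^*)^Te\ge c\|e''\|$. Applying (2) to $e'$ gives $e^TKe\ge-O(\|e\|\,\|e''\|)$. So $2\varphi'(0)+\frac12\varphi''(0)\ge0$ for small $e$, and (C.5) yields
$$3F-e^Tg(h)\ge c\|e\|^4. \tag{C.6}$$
Since $e_i=\xi_i(u_i+u_i^*)$,
$$2\,e^Tg(h)=\xi^T\nabla F+\sum_{i\in I}\frac{u_i^*}{u_i}\,\xi_i\,\partial_iF. \tag{C.7}$$

Consider a sequence satisfying (C.2) with $\ell=6$. By (C.7), $e^Tg(h)=O(F)$. Then (C.6) gives $\|e\|^4=O(F)=o(\|\xi\|^6)$, so $\|\xi_I\|=O(\|e\|)=o(\|\xi\|)$. The sum in (C.7) is therefore $o(F)$. Using (C.6) once more,
$$\xi^T\nabla F=2\,e^Tg(h)+o(F)\le(6+o(1))F .$$
So Lemma 1 applies with $\ell=6$. ∎

## Appendix D. Proof of Theorem 5

The next lemma is proved by continuing $\lambda$ to negative values, where all complex solutions are real. This is the phenomenon found by Varchenko [17] for products of powers of linear functions.

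**Lemma 2.** *Fix a non-empty index set $I$, a vector $\tilde x\in\mathbb R^d$ and a real number $\tau$. For all but finitely many $\lambda\ne0$, every solution $y\in\mathbb C^I$ of*
$$y_i\,w_i^T(\tilde x-W_Iy)=\lambda\qquad(i\in I) \tag{D.1}$$
*has no entry equal to $\tau$ and makes $A_I-\lambda\operatorname{diag}(y^{-2})$ invertible.*

*Proof.* By Chevalley's theorem, the set of complex $\lambda\neq 0$ for which the conclusion fails is finite or has finite complement. So it suffices to prove the conclusion for $\lambda=-\mu$, for all large real $\mu$.

In this case (D.1) reads $A_Iy-\mu/y=W_I^T\tilde x$. Taking imaginary parts gives
$$\big(A_I+\mu\operatorname{diag}(|y|^{-2})\big)\operatorname{Im}y=0 .$$
Thus $y$ is real, and $A_I-\lambda\operatorname{diag}(y^{-2})\succ0$.

Let $r=\tilde x-W_Iy$. Summing (D.1) over $i$ gives $\|r\|^2=\tilde x^Tr+|I|\mu$, so $\|r\|=O(\sqrt\mu)$ uniformly over the solutions. Hence $|y_i|\ge\mu/(\|w_i\|\,\|r\|)>|\tau|$ for large $\mu$. ∎

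*Part 1.* Apply Lemma 2 to every $I$, with $\tilde x=x+\tau W_I\mathbf 1$, and exclude the exceptional values of $\lambda$. A stationary point with support $I$ gives the solution $y=\tau+h_I^*$ of (D.1), so $K_I$ is invertible. If $g_j(h^*)=0$ for some $j\notin I$, we would obtain a solution for $I\cup\{j\}$ with $y_j=\tau$. So every stationary point is strictly complementary.

The function $F$ of Reduction 1 therefore has a non-degenerate critical point at $0$. By (C.1), for large $t$,
$$F_t\ge F_t-F_{t+1}\ge c\|\xi^t\|^2\ge c'F_t .$$
So $F_t$ and $\|\xi^t\|$ decay geometrically. By Theorem 2, $K_I\succ0$ for almost every $h^0$. Together with strict complementarity, this makes $h^*$ a strict local minimum.

*Part 2.* Apply Lemma 2 to every $I$, with $\tilde x=x$, with $\tau=0$, and with $2\lambda$ in place of $\lambda$. Fix a non-exceptional $\lambda$. We claim that for small $\tau>0$, every stationary point with $K_I\succeq0$ has $K\succ0$.

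Suppose not, and take counterexamples $h$ along a sequence $\tau\to0$. They are bounded, since $h_i\le b_i/A_{ii}$. Pass to a subsequence on which $h$ converges and $I'=\{i:h_i>\sqrt\tau\}$ is constant. From $\rho'(h_i)\le\beta$ we get $h_i\ge\lambda/\beta$ on $I'$ and $h_i\le\tau\beta/\lambda$ outside $I'$.

The limit $y$ of $h_{I'}$ therefore solves (D.1) with right side $2\lambda$, and $K_{I'}\to A_{I'}-2\lambda\operatorname{diag}(y^{-2})$. This limit is positive semi-definite and invertible, hence positive definite. Outside $I'$ we have $\rho''(h_i)\sim2\lambda/\tau\to\infty$, while the off-diagonal entries of $K$ are fixed. Taking a Schur complement shows that eventually $K\succ0$. This contradiction proves the claim.

By Theorem 2, $K\succ0$ for almost every $h^0$. Then $L(h)-L(h^*)\ge c\|h-h^*\|^2$ for all $h\ge0$ near $h^*$. In Reduction 2 this gives $F\ge c'\|\xi\|^4$, so no sequence satisfies (C.2) with $\ell=4$. Lemma 1 gives $F_t=O(t^{-2})$, and hence $\|h^t-h^*\|=O(\sqrt{F_t})=O(1/t)$. ∎

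## Appendix E. Proof of Theorem 6

We start from a continuous dictionary that has a circle of stationary points, and approximate it to a prescribed order by a finite dictionary.

**A circle of critical points.** Let $w(\alpha)=(1,\frac12\cos\alpha,\frac12\sin\alpha)$ and $\tilde x=(\frac{19}4,0,0)$. For a probability measure $\nu$ on the circle, define
$$G_\nu(r)=\tilde x^Tr-\tfrac12\|r\|^2-\int\log\big(w(\alpha)^Tr\big)\,d\nu(\alpha)$$
near the curve $r(s)=(\frac34,\sqrt2\cos s,\sqrt2\sin s)$, on which $w(\alpha)^Tr>0$. Put $r^*=r(0)$ and $\dot r=r'(0)$.

For the uniform measure $\nu_0$, the integral equals $\log\frac{r_1+\Delta}2$, where $\Delta=(r_1^2-\varrho^2/4)^{1/2}$ and $\varrho^2=r_2^2+r_3^2$. Therefore
$$\partial_{r_1}G_{\nu_0}=\frac{19}4-r_1-\frac1\Delta,\qquad \partial_\varrho G_{\nu_0}=-\varrho+\frac{\varrho}{4\Delta(r_1+\Delta)} .$$
On the curve, $\Delta=\frac14$ and both derivatives vanish. The Hessian in $(r_1,\varrho)$ there is
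$$\begin{pmatrix}47&-16\sqrt2\\-16\sqrt2&10\end{pmatrix},$$
which has determinant $-42$. So the kernel of $\nabla^2G_{\nu_0}(r^*)$ is spanned by $\dot r$.

**A finite dictionary.** Let $\phi(\alpha)=w(\alpha)/(w(\alpha)^Tr^*)$. Let $V_m$ be the span of all products of at most $m$ components of $\phi$, including the constant $1$.

At a complex $\alpha$ with $\cos\alpha=-3/(2\sqrt2)$, the function $\phi_3^N$ has a pole of order $N$. Members of $V_{N-1}$ have poles of order at most $N-1$ there. So $\phi_3^N\notin V_{N-1}$. Let $\chi\ne0$ be the component of $\phi_3^N$ orthogonal to $V_{N-1}$ in $L^2(\nu_0)$. For small $\epsilon>0$, the measure $\nu=(1+\epsilon\chi)\nu_0$ is a probability measure with positive density.

We use the theorem of Seymour and Zaslavsky [18]. Given a probability measure of full support on a path-connected space and finitely many continuous integrable functions, there is a finite set on which the average of each function equals its integral. Choose such a set $\{\alpha_1,\dots,\alpha_n\}$ for $\nu$ and a basis of $V_N$. Let $G$ be the function above for the uniform measure on this set.

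With $\delta=r-r^*$, expanding $\log(1+\phi^T\delta)$ gives
$$G(r)=G_{\nu_0}(r)+\text{const}+P(\delta)+O(\|\delta\|^{N+1}),\qquad P(\delta)=-\frac\epsilon N\int\chi\,(\phi^T\delta)^N\,d\nu_0 .$$
We have $P(\dot r)\ne0$, because $\int\chi\phi_3^N\,d\nu_0=\int\chi^2\,d\nu_0$. The remainder is analytic, so
$$\nabla G(r(s))=s^{N-1}\nabla P(\dot r)+O(s^N),\qquad \nabla^2G(r^*)=\nabla^2G_{\nu_0}(r^*). \tag{E.1}$$

Set
$$w_i=w(\alpha_i),\qquad \lambda=\frac1n,\qquad x=\tilde x-\tau W\mathbf 1,\qquad y(s)=\frac{\lambda}{W^Tr(s)},\qquad h(s)=y(s)-\tau .$$
For small $\tau$ we have $h(s)>0$ and $\tau<\lambda/\beta$. A rotation taking $(1,0,0)$ to $(1,1,1)/\sqrt3$ makes $W$ and $x$ positive, because $\arctan\frac12<\arctan\frac1{\sqrt2}$ and $\tau$ is small. It changes neither $L$ nor $T$, so the instance is admissible.

**The degenerate point.** By construction, $\nabla G(r(s))=\tilde x-r(s)-Wy(s)$ and $g(h(s))=-W^T\nabla G(r(s))$. Put $h^*=h(0)$ and $\dot h=h'(0)$. By (E.1), $h^*$ is stationary, $W\dot h=-\dot r$, $K\dot h=0$, and
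$$g(h(s))=s^{N-1}\zeta+O(s^N),\qquad \zeta=-W^T\nabla P(\dot r),\qquad \dot h^T\zeta=NP(\dot r)\ne0. \tag{E.2}$$

With $\Gamma=\lambda\operatorname{diag}(y(0)^{-2})$, we have $K=W^TW-\Gamma$ and $\nabla^2G(r^*)=W\Gamma^{-1}W^T-\mathrm{Id}$. If $Ke=0$, then $e=\Gamma^{-1}W^TWe$. So $e\mapsto We$ maps $\ker K$ injectively into $\ker\nabla^2G(r^*)$. Hence $\ker K$ is spanned by $\dot h$.

**The slow orbit.** By (B.2), the matrix $T'(h^*)=\mathrm{Id}-DK$ has positive eigenvalues. It is similar to a symmetric matrix, so its eigenvalue $1$ is simple. The center manifold theorem [19] provides a locally $T$-invariant $C^1$ curve through $h^*$, tangent to $\dot h$. Parametrize it as $\gamma(s)=h(s)+\delta(s)$ with $\delta(s)\perp\dot h$, and define $s^+$ by $T(\gamma(s))=\gamma(s^+)$.

Since $T(h)-h=-(h/a(h,h))\odot g(h)$, equation (E.2) gives, as $s\to0$,
$$(s^+-s)\big(D^{-1}\dot h+o(1)\big)+\big(K+o(1)\big)\delta(s)=-s^{N-1}\big(\zeta+o(1)\big).$$
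The map $(\sigma,\delta)\mapsto\sigma D^{-1}\dot h+K\delta$ is injective on $\mathbb R\times\dot h^\perp$. So $s^+-s$ and $\delta(s)$ are both $O(s^{N-1})$. Taking the inner product with $\dot h$ gives
$$s^+=s-(\kappa+o(1))\,s^{N-1},\qquad \kappa=\frac{\dot h^T\zeta}{\dot h^TD^{-1}\dot h}\ne0 .$$

Start at $h^0=\gamma(s_0)$, where $s_0$ is small and has the sign of $\kappa$. Since $N-1$ is even, $s_t$ tends monotonically to $0$. The increments of $|s_t|^{-(N-2)}$ tend to $(N-2)|\kappa|$. Therefore $\|h^t-h^*\|=\Theta(|s_t|)=\Theta(t^{-1/(N-2)})$. ∎
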